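# Non-Poisson Arrivals Can Have Exactly Poisson Virtual Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual waiting time at time τ can be defined by conditioning on a real arrival at τ or by following a phantom one. The two definitions agree under Poisson arrivals. We show that the converse fails, even when agreement is required at every time and for every service-time distribution. For any arrival rate bounded between positive constants, we construct one non-Poisson process under which every first-in, first-out single-server queue, with any capacity and any i.i.d. service times, has exactly its Poisson conditional and phantom waiting-time distributions. The process can also cover queues with boundedly many servers and phase-type service of bounded order. At a constant rate, it can be stationary and ergodic, with each interarrival time predictable from its predecessors to any prescribed mean-square accuracy. In discrete time, a perfectly predictable process does the same for all service distributions and boundedly many servers. Conversely, when the arrival count has finite moments, agreement for all single-server queues forces the first three factorial moment measures to be Poisson, but not the fourth. Agreement for every number of servers forces Poisson arrivals.

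**Keywords:** Simulation, Statistical Analysis • Queues: Nonstationary • Point Processes

## 1. Introduction

Long-run averages say little about a service system whose load varies over the day. A more useful description gives, for each time τ, the distribution of the delay faced by a customer who arrives then. Lin, Nelson, and Pei (2018) estimate such *virtual performance* from retained simulation sample paths, and they distinguish three meanings of the term. The customer may be *injected* into the system, may be a *phantom* who only observes it, or may be a natural arrival, in which case performance is *conditional* on an arrival at τ.

Their nearest-neighbor estimator targets the conditional quantity, whereas a traveler deciding when to reach the airport wants the injected one. In a first-in, first-out (FIFO) queue, a single injected customer waits exactly as long as a phantom. The estimator therefore answers the traveler's question when conditional and phantom performance agree, which they do under Poisson arrivals.

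We ask whether anything else has this property. A coincidence at one time or for one service distribution would mean little, so we require much more.

> Suppose that the conditional and phantom virtual waiting times of a single-server queue have the same distribution at every time and for every service-time distribution. Must the arrivals be Poisson?

The answer is no, even if both distributions must equal those of the $M_t/G/1$ queue.

- Theorem 1 gives a counterexample for every rate function bounded between positive constants. It covers all single-server queues at once, together with all queues having at most $s$ servers and at most $d$ service phases, for prescribed $s$ and $d$.
- Theorem 2 shows that, at a constant rate, a counterexample can have almost perfectly predictable interarrival times.
- Theorem 3 works in discrete time. It allows up to $s$ servers with arbitrary service distributions, and the arrivals are determined by their own past.
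- Theorem 4 identifies what agreement does imply.

The reason is a dimension count. There are $2^L$ ways to accept or reject $L$ candidate arrivals, but their effects on the state of the queue span a space of dimension only $e^{o(L)}$. This remains true when all service distributions are considered together.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 proves the dimension bound and Theorem 1. Section 5 constructs predictable arrivals, and Section 6 gives an example that is easy to simulate. Section 7 proves the converse results, and Section 8 concludes.

## 2. Issues in Comparing Conditional and Phantom Performance

That Poisson arrivals see what an outside observer sees is classical; see Strauch (1970) for fixed times and Wolff (1982) for time averages (PASTA). Melamed and Whitt (1990) show that, in a stationary system, arrivals see time averages exactly when their intensity given the observed state is constant. Their criterion covers known non-Poisson examples, such as certain flows inside Jackson networks. Those flows are generated by the system they observe. Ours are exogenous and are fixed before the queue is chosen.

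Converses are known as anti-PASTA results. König, Miyazawa, and Schmidt (1983) give conditions under which coinciding time and customer characteristics force Poisson input; see also König and Schmidt (1989). Green and Melamed (1990) and Wolff (1990) prove converses for Markov systems, where the observed state determines the arrival intensity. Our results show that observing only the queue is insufficient, even if its service distribution can be varied freely.

Point processes that imitate some Poisson statistics also have a long history, including Shepp's example in Goldman (1967) and Moran (1967). Flaminio (1993) constructs zero-entropy sequences in which any $k$ terms are independent. These examples match statistics of bounded order. A waiting time depends on arbitrarily many earlier arrivals, and we match an infinite-dimensional family of its distributions. We know of no earlier exogenous non-Poisson process that reproduces even the stationary $M/G/1$ waiting-time law for every $G$.

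Several of our tools are borrowed. Partition counts produce subexponential growth in algebra (Smith 1976). Vertices of polytopes give small sample spaces (Koller and Megiddo 1994). Category arguments produce zero-entropy measures (Sigmund 1971), and zero-entropy signals can be recovered from noise (Furstenberg 1967). Section 7 uses light-traffic expansions in the manner of Reiman and Simon (1989) and Błaszczyszyn (1995).

## 3. Problem and Method

A *queue* is a FIFO system with identical servers and a capacity $c\le\infty$ that is at least the number of servers. Service times are i.i.d. with law $G$ on $(0,\infty)$ and are independent of the arrivals. An arrival that finds $c$ customers is lost. For positive integers $s$ and $d$, the class $\mathcal Q(s,d)$ consists of:

1. all single-server queues, with arbitrary $G$ and $c$;
2. all queues with at most $s$ servers, arbitrary $c$, and phase-type $G$ with at most $d$ phases.

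Every service facility in the experiments of Lin, Nelson, and Pei (2018) belongs to $\mathcal Q(4,1)$.

In the first case, the state is the number of customers and the residual service time. In the second, it is the number of customers and the phase of each busy server, and arrivals choose the lowest-numbered idle server. Let $X(\tau)$ be the state found at τ, after any departure and before any arrival at that instant. Given $X(\tau)$, the law of the waiting time does not depend on the arrival process. It therefore suffices to match the law of $X(\tau)$.

An arrival process $N=\{t_i\}$ has *rate* $\lambda(\cdot)$ if its mean measure is $\lambda(t)\,dt$. Conditioning on an arrival at τ means using the Palm expectation $\mathrm E^\tau$, defined by

$$
\mathrm E\sum_i f(t_i,N)=\int \mathrm E^\tau[f(\tau,N)]\,\lambda(\tau)\,d\tau,\qquad f\ge 0. \tag{1}
$$

The *conditional* law of $X(\tau)$ is its law under $\mathrm E^\tau$, and the *phantom* law is its ordinary law.

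**Definition.** An arrival process with rate $\lambda(\cdot)$ *mimics Poisson arrivals* on a class of queues if the following holds for every queue in the class, every initial state at time 0, and every $\tau>0$. The conditional and phantom laws of $X(\tau)$ both equal the law of $X(\tau)$ under Poisson arrivals of rate $\lambda(\cdot)$.

Our constructions modify the thinning method of Lewis and Shedler (1979). Candidates $u_1<u_2<\cdots$ form a Poisson process of rate α. Each receives a label in $\{0,1\}$, and those labeled 1 are the arrivals. In each construction, the conditional probability that the first $m$ labels form the word $w$, given all candidates, depends only on $u=(u_1,\dots,u_m)$. We denote it by $\pi(w\mid u)$.

For a bounded measurable function φ of the state, let $J\varphi(x)$ be its expectation just after an arrival finds state $x$. Let $U_t\varphi(x)$ be its expectation after $t$ time units without arrivals. For $w\in\{0,1\}^m$, put

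$$
\Phi_t(u,w)=U_{u_1}J^{w_1}U_{u_2-u_1}\cdots J^{w_m}U_{t-u_m},
\qquad K_w(t)=\int\Phi_t(u,w)\,du,
$$

where the integral is over $0<u_1<\cdots<u_m<t$. Starting from state $x$, we have

$$
\mathrm E\,\varphi(X(\tau))=\sum_{m\ge0}e^{-\alpha\tau}\alpha^m\int\sum_{w\in\{0,1\}^m}\pi(w\mid u)\,\Phi_\tau(u,w)\varphi(x)\,du. \tag{2}
$$

The Mecke equation (Last and Penrose 2017, Theorem 4.1) says that the Palm version of a Poisson process at τ is obtained by adding a point at τ. Applied to the candidates, it gives

$$
\lambda(\tau)\,\mathrm E^\tau\varphi(X(\tau))=\sum_{m\ge0}e^{-\alpha\tau}\alpha^{m+1}\int\sum_{w\in\{0,1\}^m}\pi(w1\mid u,\tau)\,\Phi_\tau(u,w)\varphi(x)\,du. \tag{3}
$$

We use the version of the conditional law given by (3), which is defined at every τ.

We now describe changes to π that leave (2) and (3) unchanged. Given a family of pairs $(A_0,A_1)$ of linear operators, write $A_w=A_{w_1}\cdots A_{w_L}$, with the empty product equal to the identity. Call $q:\{0,1\}^L\to\mathbb R$ *null* if

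$$
A(q):=\sum_w q(w)A_w=0\quad\text{for every pair in the family.}
$$

Let $D(L)$ be the codimension of the space of null functions of length $L$. For a class of continuous-time queues, the family consists of the pairs

$$
A_0=R,\qquad A_1=RJ,\qquad\text{where } R=\int_0^\infty e^{-\theta t}U_t\,dt, \tag{4}
$$

over all queues in the class and all $\theta>0$.

**Lemma 1.** *If $q$ is null for the family (4), then $\sum_w q(w)K_w(t)=0$ for every $t>0$ and every queue in the class.*

**Proof.** Fix $x$ and a bounded continuous φ. The function $t\mapsto\sum_wq(w)K_w(t)\varphi(x)$ is polynomially bounded. It is right-continuous by dominated convergence, because the state is right-continuous between arrivals. Its Laplace transform at θ is $A(q)R\varphi(x)=0$, so it vanishes identically. Bounded continuous functions determine finite signed measures on the state space, which proves the claim. □

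## 4. Non-Poisson Arrivals with Poisson Performance

We first show that letting a customer arrive and letting an exponential time pass almost commute. We then deduce that null functions are abundant.

**Lemma 2.** *The rank of $JR-RJ$ is at most one for a single-server queue with $c=\infty$, at most two for any single-server queue, and at most $2(d+1)^s$ throughout $\mathcal Q(s,d)$.*

**Proof.** Let $Y$ be exponential with rate θ. The operator $\theta JR$ describes an arrival followed by a wait of length $Y$, and $\theta RJ$ describes the opposite order. Couple the two experiments by using the same $Y$ and the same service times.

Consider a single server in a state $x$ with fewer than $c$ customers, and let $Z$ be the time needed to clear them. If $Y<Z$, the final states agree, because in both experiments the new customer is admitted and has not begun service. If $Y>Z$, memorylessness shows that both experiments continue from time $Z$ as though they had started from the empty state ∅. Hence

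$$
(JR-RJ)\varphi(x)=\mathrm E_x[e^{-\theta Z}]\;(JR-RJ)\varphi(\varnothing).
$$

This proves the claim for $c=\infty$.

Suppose instead that $x$ has $c$ customers and residual service time $r$. If $Y<r$, the new customer is lost in both experiments. If $Y>r$, both continue at time $r$ from a state whose law does not depend on $r$. Thus $(JR-RJ)\varphi(x)=e^{-\theta r}\ell(\varphi)$ for one linear functional ℓ. This adds at most one to the rank.

For phase-type service with $s'\le s$ servers, let Γ be the bounded generator of $U_t$. Since $R=(\theta-\Gamma)^{-1}$,

$$
JR-RJ=R(J\Gamma-\Gamma J)R.
$$

At a state with $n$ customers, where $s'<n<c$, an arrival only lengthens a nonempty waiting line. It commutes with every service transition, so $(J\Gamma-\Gamma J)\varphi$ vanishes there. At most $2(d+1)^s$ states have $n\le s'$ or $n=c$. □

For the pairs (4), $A_1A_0-A_0A_1=R(JR-RJ)$, so this commutator obeys the same rank bounds.

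**Lemma 3.** *Let $\rho\ge1$. If $A_1A_0-A_0A_1$ has rank at most ρ for every pair in a family, then for $L\geq 1$,*

$$
D(L)\le 2\rho^2(L+1)^4\exp\{(1+2\rho^2)L^{2/3}\}.
$$

**Proof.** Write $C=A_1A_0-A_0A_1$. In a word $A_w$ of length $L$, repeatedly replace $A_1A_0$ by $A_0A_1+C$. Each resulting term has fewer inversions or fewer letters, so the procedure terminates. It expresses $A_w$ as an integer combination of products

$$
B_0CB_1C\cdots CB_k,\qquad B_j=A_0^{a_j}A_1^{b_j},\qquad 2k+\sum_j(a_j+b_j)=L.
$$

The coefficients do not depend on the pair $(A_0,A_1)$.

Write $C\varphi=\sum_{i=1}^\rho\ell_i(\varphi)e_i$, allowing zero terms. For $k\ge1$, the displayed product sends φ to

$$
\sum_{i_1,\dots,i_k}\Big[\prod_{j=1}^{k-1}\ell_{i_j}(B_je_{i_{j+1}})\Big]\,\ell_{i_k}(B_k\varphi)\,B_0e_{i_1}.
$$

The bracket is a monomial in the *commuting* scalars $z_{i,i',a,b}=\ell_i(A_0^aA_1^be_{i'})$. Give this scalar weight $a+b+2$. The monomial then has total weight at most $L$.

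Thus every $A_w$ is a combination of terms from one formal list, with coefficients that do not depend on the pair. The list contains the $L+1$ operators $A_0^aA_1^{L-a}$. Every other term is a monomial of weight at most $L$ times one of at most $\rho^2(L+1)^4$ operators $\varphi\mapsto\ell_{i'}(B'\varphi)Be_i$. Requiring each term to have coefficient zero in $A(q)$ imposes one linear equation on $q$ per term and makes $q$ null. So $D(L)$ is at most the length of the list.

For any $\eta>0$, the number of monomials of weight at most $L$ is bounded by

$$
e^{\eta L}\prod_{a,b\ge0}\big(1-e^{-\eta(a+b+2)}\big)^{-\rho^2}.
$$

The logarithm of this bound is

$$
\eta L+\rho^2\sum_{m\ge1}\frac{1}{m(e^{m\eta}-1)^2}\le\eta L+\frac{2\rho^2}{\eta^2}.
$$

Taking $\eta=L^{-1/3}$ completes the proof. □

**Theorem 1.** *Fix $s$ and $d$, and let $\lambda(\cdot)$ be measurable and bounded between positive constants. There is a non-Poisson arrival process with rate $\lambda(\cdot)$ that mimics Poisson arrivals on $\mathcal Q(s,d)$.*

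**Proof.** By Lemmas 2 and 3, $D(L)<2^L$ for some $L$. Choose a nonzero null $q$ of that length. Take $\alpha>\sup\lambda$ and put $p(t)=\lambda(t)/\alpha$.

Divide the candidates into consecutive blocks of $L+1$. Given the candidates, label the blocks independently. A block at times $v_1<\dots<v_{L+1}$ receives the word $w$ with probability

$$
\prod_{i=1}^{L+1}p(v_i)^{w_i}(1-p(v_i))^{1-w_i}+\varepsilon\,q(w_1\cdots w_L)(2w_{L+1}-1). \tag{5}
$$

For small $\varepsilon>0$, this is nonnegative for all block times. The second term vanishes when summed over the last label. Hence (5) is a probability distribution, and any proper initial part of a block has the same law as under independent thinning.

*Mimicry.* In (2) and (3), π is a product of factors (5) for the complete blocks and independent-thinning factors for the remaining candidates. Expand this product. The term containing no $q$ gives the corresponding expression for Poisson arrivals of rate $\lambda(\cdot)$.

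In any other term, select a block that contributes $q$. Let $v_0$ be the candidate before it, or zero for the first block. The block is complete, so $v_{L+1}\le\tau$. Fix all times and labels except the first $L$ of this block. These enter the term only through $q$ and the operators between $v_0$ and $v_{L+1}$. Summing over their labels and integrating over their times produces the operator factor

$$
\sum_{w\in\{0,1\}^L}q(w)K_w(v_{L+1}-v_0),
$$

which is zero by Lemma 1. So the right sides of (2) and (3) have their Poisson values. Taking $\varphi=1$ in (3) identifies the rate as $\lambda(\cdot)$, and mimicry follows.

*The process is not Poisson.* For $w\in\{0,1\}^{L+1}$, let $P_w$ be the law of the subset selected by $w$ from $L+1$ uniform order statistics on $(0,h)$. If $w$ has $r$ ones, then $P_w$ has density proportional to $\prod_{j=0}^r g_j^{k_j}$. Here the $g_j$ are the gaps between the selected points, including the two end gaps, and the $k_j$ are the lengths of the corresponding runs of zeros. For fixed $r$, these are distinct monomials of the same degree. The measures $P_w$ are therefore linearly independent.

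Now compare our process with independent thinning on $(0,h]$. Given at most $L$ candidates there, the laws agree. Given $L+1$ candidates, they differ by a nonzero combination of the $P_w$, whose total variation norm does not depend on $h$. This event has probability of order $h^{L+1}$, whereas more candidates occur with probability $O(h^{L+2})$. Thus the laws differ for small $h$. Since a Poisson process is determined by its rate, ours is not Poisson. □

**Remark 1.** An interval of length $h$ contains two or more arrivals with probability at most $(\alpha h)^2/2$. The process therefore satisfies the regularity condition of Lin, Nelson, and Pei (2018, Equation (5)) wherever λ is continuous. For constant λ, it is a finite-state Markovian arrival process, whose state is the current block word and the position within it.

## 5. Predictable Arrivals

Theorem 1 perturbs the Poisson process in a single direction. Lemma 3 leaves enough freedom to remove all the entropy from the labels.

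For a stationary law μ on $\{0,1\}^{\mathbb Z}$, write $\mu(w)$ for the probability of the word $w$ and $\mu_m$ for the marginal of length $m$. Let β be the i.i.d. Bernoulli($p$) law, where $0<p<1$. Given a family of operator pairs, call μ *admissible* if

$$
w\mapsto\mu(wa)-\beta(wa)\ \text{ is null on }\{0,1\}^m\quad\text{for all } m\ge0,\ a\in\{0,1\}. \tag{6}
$$

The case $m=0$ says that $\mu(1)=p$.

**Lemma 4.** *If $D(L)\le e^{o(L)}$, then some admissible law is ergodic and has entropy rate zero.*

**Proof.** For a function $f$ on words of a given positive length, put $f_a(w)=f(wa)$. Write $f\equiv f'$ if $f_a-f'_a$ is null for both values of $a$. Let $f\otimes g$ be the product function on concatenated words. Then

$$
A(f)=A(f_0)A_0+A(f_1)A_1,\qquad A\big((f\otimes g)_a\big)=A(f)A(g_a).
$$

Consequently,

$$
f\equiv f'\ \text{ and }\ g\equiv g'\quad\Longrightarrow\quad f\otimes g\equiv f'\otimes g'. \tag{7}
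$$

The set $\mathcal K$ of admissible laws contains β and is compact and metrizable in the weak topology. Fix $\mu\in\mathcal K$ and an integer $k$. For $L>k$, consider the probability vectors ν on $\{0,1\}^L$ with two properties:

- the marginal on every interval of $m\le L$ positions is $\equiv\beta_m$;
- the marginal on every interval of $k$ positions equals $\mu_k$.

These vectors form a polytope containing $\mu_L$. It is defined by nonnegativity and at most

$$
1+2L^2\max_{m<L}D(m)+L2^k\le e^{o(L)}
$$

linear equations. Choose a vertex ν. Its support is no larger than the number of equations, so its entropy is $o(L)$.

Concatenate independent words with law ν, and shift the result uniformly over $L$ positions. This gives a stationary ergodic law $\tilde\nu$ with entropy rate $o(1)$. Given the shift, the marginal on any interval is a product of interval marginals of ν. By (7), $\tilde\nu$ is admissible. An interval of length $k$ crosses a block boundary with probability at most $k/L$, so $\tilde\nu_k\to\mu_k$ as $L\to\infty$.

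It follows that, for each $j$, the ergodic laws with entropy rate below $1/j$ are dense in $\mathcal K$. The entropy rate is the infimum of the continuous functions $H(\mu_m)/m$, where $H$ denotes Shannon entropy. Hence the set where it is below $1/j$ is open. The ergodic laws form a $G_\delta$ set, being the extreme points of the compact metrizable convex set of stationary laws. By Baire's theorem, some law in $\mathcal K$ lies in all these sets. □

**Theorem 2.** *Fix $s$, $d$, a constant rate $\lambda>0$, and $\delta>0$. There is a stationary ergodic arrival process of rate λ that mimics Poisson arrivals on $\mathcal Q(s,d)$ and whose interarrival times $\Delta_i$ satisfy, under the Palm law,*

$$
\mathrm E\Big[\big(\Delta_0-\mathrm E[\Delta_0\mid\Delta_{-1},\Delta_{-2},\dots]\big)^2\Big]\le\delta^2. \tag{8}
$$

For Poisson arrivals, the left side of (8) equals $1/\lambda^2$.

**Proof.** Choose $\alpha>\max\{\lambda,1/(\lambda\delta^2)\}$ and put $p=\lambda/\alpha$. Lemmas 2–4 give an admissible ergodic law μ of entropy rate zero. Take Poisson candidates of rate α on the whole line, indexed so that $u_0\le0<u_1$. Label them by an independent sequence with law μ.

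The resulting arrival process is stationary and ergodic, because an i.i.d. spacing sequence and an independent ergodic label sequence are jointly ergodic. Here $\pi(w\mid u)=\mu(w)$. By (6) and Lemma 1,

$$
\sum_{w\in\{0,1\}^m}[\mu(wa)-\beta(wa)]K_w(\tau)=0,\qquad a=0,1.
$$

The case $a=1$ gives (3) its Poisson value, and the sum over $a$ does the same for (2). This proves mimicry.

Under the Palm law, the labels are conditioned to have a 1 at the origin. Let $\kappa_i$ be the number of candidate spacings that make up $\Delta_i$. Given the whole sequence κ, the $\Delta_i$ are independent Erlang variables with $\kappa_i$ phases of rate α.

We use two facts about an ergodic system and a set of probability $p$ (see Petersen 1983). The mean return time to the set is $1/p$ (Kac), and inducing on the set divides entropy by $p$ (Abramov). They give $\mathrm E\kappa_0=1/p$, hence $H(\kappa_0)<\infty$, and $H(\kappa_1,\dots,\kappa_n)=o(n)$. By the chain rule for mutual information,

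$$
\sum_{i=1}^n I(\kappa_i;\Delta_i\mid\Delta_1,\dots,\Delta_{i-1})
\le I(\kappa_1,\dots,\kappa_n;\Delta_1,\dots,\Delta_n)\le H(\kappa_1,\dots,\kappa_n)=o(n).
$$

Let $\mathcal P=\sigma(\Delta_{-1},\Delta_{-2},\dots)$. By stationarity and martingale convergence of conditional entropy, the summands converge to $H(\kappa_0\mid\mathcal P)-H(\kappa_0\mid\mathcal P,\Delta_0)$. This limit must be zero, so $\kappa_0$ and $\Delta_0$ are conditionally independent given $\mathcal P$. Therefore

$$
\mathrm E[\Delta_0\mid\mathcal P]=\mathrm E[\Delta_0\mid\mathcal P,\kappa_0]=\kappa_0/\alpha.
$$

The left side of (8) thus equals $\mathrm E\kappa_0/\alpha^2=1/(\lambda\alpha)\le\delta^2$. □

**Corollary 1.** *Feed the process of Theorem 2 to an infinite-capacity single-server queue with any service time $S$ satisfying $\lambda\mathrm ES<1$. The stationary workload and the stationary customer waiting time both have the Pollaczek–Khinchine transform*

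$$
\mathrm E e^{-\theta W}=\frac{(1-\lambda\mathrm ES)\,\theta}{\theta-\lambda+\lambda\,\mathrm Ee^{-\theta S}},\qquad\theta>0.
$$

**Proof.** By stationarity and mimicry, the workload found at time 0 after an empty start at $-\tau$ has its $M/G/1$ law. This holds under both the stationary law and the Palm law. As $\tau\to\infty$, this workload increases to the stationary one (Loynes 1962). □

In discrete time, we can remove the phase-type restriction for multiple servers. A *slotted queue* has i.i.d. positive integer service times and at most one arrival per slot. Each slot has three steps:

1. An arrival is admitted if there is room.
2. Idle servers take waiting customers, in order of server number.
3. Each busy server performs one unit of work, and finished customers leave.

The state at the start of a slot is the number $n$ waiting and the residual service times $r_j$, with $r_j=0$ for an idle server. Let $A_1$ and $A_0$ be the one-slot transition operators with and without an arrival.

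**Lemma 5.** *For the family of all slotted queues with at most $s$ servers, arbitrary capacity, and arbitrary service law, $D(L)\le\exp\{O(\sqrt L)\}$, where the constant depends only on $s$.*

**Proof.** Define the *type* of a queue and its initial state to consist of:

- the number of servers;
- $\min(n,sL)$;
- the number of free places, truncated at $L$;
- the values $\min(r_j,L+1)$.

In $L$ slots, at most $sL$ services start and at most $L$ customers arrive. So the type, the arrival word $w$, and the new service times determine all admissions, starts, and departures in these slots.

A *schedule* lists the services started in these slots. For each, it records the server, the starting slot, and either the duration or the fact that the service is unfinished. Which schedules are logically feasible depends only on $w$ and the type.

The *summary* of a feasible schedule records the number of customers admitted, the multiset of completed durations, and the age of the unfinished new service, if any, at each server. The schedule has probability

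$$
\prod_{\text{completed}}\Pr\{S=\text{duration}\}\prod_{\text{unfinished}}\Pr\{S>\text{age}\}.
$$

For a given queue and initial state, the summary determines this probability. It also determines the conditional law of the final state. Indeed, the final number waiting is $n$ plus admissions minus starts. A server with an unfinished new service of age $a$ has an independent residual distributed as $S-a$ given $S>a$. Any other server $j$ has residual $(r_j-L)^+$.

Hence $A_w(x,\cdot)$ is a linear combination of measures that are indexed by summaries and do not depend on $w$. Each coefficient counts the feasible schedules with that summary, so it depends only on $w$, the type, and the summary. Any $q$ orthogonal to all these counting functions of $w$ is null.

For fixed $s$, there are polynomially many types, admission counts, and age vectors. The completed durations form a partition of an integer at most $sL$. The number of these partitions is at most

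$$
\inf_{\eta>0}e^{\eta sL}\prod_{k\ge1}(1-e^{-\eta k})^{-1}\le\inf_{\eta>0}e^{\eta sL+\pi^2/(6\eta)}=e^{\pi\sqrt{2sL/3}}.\qquad\square
$$

**Theorem 3.** *Fix $s$ and $p\in(0,1)$. There is a stationary ergodic arrival sequence $(\xi_i)_{i\in\mathbb Z}$ of rate $p$ with the following properties.*

*(a) Each $\xi_i$ is almost surely a function of $\xi_{i-1},\xi_{i-2},\dots$.*

*(b) Start any slotted queue with at most $s$ servers in any fixed state in slot 1. In every slot, its conditional and phantom state distributions equal its state distribution under i.i.d. Bernoulli($p$) arrivals.*

**Proof.** Take the law μ supplied by Lemmas 4 and 5. Its entropy rate $H(\xi_0\mid\xi_{-1},\xi_{-2},\dots)$ is zero, which gives (a). If $X_{m+1}$ is the state at the start of slot $m+1$, then

$$
\mathrm E[\varphi(X_{m+1});\,\xi_{m+1}=a]=\sum_{w\in\{0,1\}^m}\mu(wa)A_w\varphi(x).
$$

By (6), this is unchanged when μ is replaced by β, which gives (b). □

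## 6. A Practical Construction

For infinite-capacity single-server queues, a null function can be written down directly. By Lemma 2, the commutator has the form $C\varphi=\ell(\varphi)e$. Both $CCA_0C$ and $CA_0CC$ then equal $\ell(e)\ell(A_0e)C$, so

$$
C\,(CA_0-A_0C)\,C=0.
$$

The middle factor is $A_{100}-2A_{010}+A_{001}$. Define $\chi(100)=\chi(001)=1$, $\chi(010)=-2$, and $\chi=0$ on the other words of length three. Then

$$
q(w_1\cdots w_7)=(w_1-w_2)\,\chi(w_3w_4w_5)\,(w_6-w_7) \tag{9}
$$

is null for this class. The proof of Theorem 1 applies with this $q$. For a constant rate, we may take $\alpha=2\lambda$ and $\varepsilon=2^{-9}$, since $|q|\le2$.

**Algorithm 1** (Non-Poisson Arrivals with $M/G/1$ Virtual Performance)

1. Generate the next eight points of a Poisson process of rate $2\lambda$.
2. Independently draw $w\in\{0,1\}^8$ with probability $2^{-8}\big[1+\tfrac12\,q(w_1\cdots w_7)(2w_8-1)\big]$.
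3. Keep the $i$th point if $w_i=1$, and return to step 1.

With these arrivals, the queue length and waiting time found at any time have exactly their transient $M/G/1$ distributions. This holds for every $G$, whether or not one conditions on an arrival at that time.

## 7. What Agreement Does Imply

Let $N$ be a simple point process on $(0,T]$ with rate $\lambda(\cdot)$, and suppose that its total count has finite moments of all orders. Its $r$th factorial moment measure $m_r$ gives the expected number of ordered $r$-tuples of distinct arrivals in a set. We say that $m_r$ *is Poisson* if it has density $\prod_{i\le r}\lambda(t_i)$.

We say that *agreement holds for $s$ servers* if the following is true for the initially empty $s$-server queue with $c=\infty$. For every $G$, the conditional and phantom waiting-time laws coincide for $\lambda(\tau)\,d\tau$-almost every τ.

**Theorem 4.** *Under these assumptions:*

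*(a) If agreement holds for each of $1,\dots,s$ servers, then $m_1,\dots,m_{s+1}$ are Poisson. If it holds for every number of servers, then $N$ is a Poisson process.*

*(b) If agreement holds for one server, then $m_1$, $m_2$, and $m_3$ are Poisson, but $m_4$ need not be.*

**Proof.** Given the arrivals, the waiting time is a continuous function of finitely many service times. Using a countable weakly dense set of service laws, we obtain one null set of times outside which agreement holds for all laws on $[0,\infty)$. Fix τ outside this set, with all Palm moments of the count finite.

Let $m_r^\tau$ be the factorial moment measure of the arrivals before τ under the Palm law. By (1),

$$
m_{r+1}(dt_1,\dots,dt_r,d\tau)=m_r^\tau(dt_1,\dots,dt_r)\,\lambda(\tau)\,d\tau\quad\text{on }\{t_1,\dots,t_r<\tau\}. \tag{10}
$$

Suppose that $m_r$ is Poisson and that $m_r^\tau=m_r$ on $(0,\tau)^r$ for almost every τ. Then $m_{r+1}$ is Poisson by (10), because it is symmetric and has no mass on diagonals.

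We use service times that are drawn from a law $F$ with probability ε and are zero otherwise. Customers with zero service time do not affect anyone else's wait.

*(a)* With $r$ servers, a positive wait requires at least $r$ earlier customers with service drawn from $F$. If there are exactly $r$, each starts service on arrival, and the wait is positive exactly when all are still in service. The phantom delay probability is therefore

$$
\frac{\varepsilon^r}{r!}\int_{(0,\tau)^r}\prod_{i=1}^r\big[1-F(\tau-t_i)\big]\,m_r(dt)+O(\varepsilon^{r+1}).
$$

The conditional delay probability has the same expansion with $m_r^\tau$, so the two integrals agree for every $F$.

Let $F$ put weights $\gamma_1,\dots,\gamma_r$ at $b_1,\dots,b_r$. The integrals are homogeneous polynomials in γ. Comparing the coefficients of $\gamma_1\cdots\gamma_r$ and using symmetry shows that $m_r$ and $m_r^\tau$ agree on every box $\prod_i(\tau-b_i,\tau)$. They therefore agree on $(0,\tau)^r$. Induction using (10) proves the first assertion. The second follows because a Poisson process is determined by its factorial moment measures (Last and Penrose 2017, Proposition 4.12).

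*(b)* Part (a) gives $m_1$ and $m_2$. For $m_3$, describe a pair of earlier arrivals by their ages $a_1<a_2$ at time τ. Let ν be the difference between the conditional and phantom mean measures of such pairs.

Two customers with these ages and service times $x_1,x_2$ leave workload $\max(0,\,x_1-a_1,\,x_1+x_2-a_2)$. For $y\ge0$, the coefficient of $\varepsilon^2$ in the probability that the wait exceeds $y$ is an expected sum over pairs. Each pair contributes its exceedance indicator minus those of its two members alone, namely

$$
\mathbf 1\{a_1\ge x_1-y,\ a_2<x_1+x_2-y\}-\mathbf 1\{a_2<x_2-y\},
$$

averaged over independent $x_1,x_2$ with law $F$.

Put $\Psi(b,z)=\nu\{b\le a_1<a_2<z\}$. Letting $F$ range over two-point laws and comparing coefficients as in (a) gives, for all $x_1,x_2,y\ge0$,

$$
\Psi(x_1-y,z)+\Psi(x_2-y,z)=\Psi(0,x_1-y)+\Psi(0,x_2-y),\qquad z=x_1+x_2-y.
$$

Taking $x_1=x_2=y=z$ gives $\Psi(0,z)=0$ for all $z\geq 0$. Taking $x_1=z$ and $x_2=y=z-b$ then gives $\Psi(b,z)=0$ for $0\le b\le z$. These sets are closed under intersection and generate the Borel sets of $\{0<a_1<a_2\}$, so $\nu=0$. By (10), $m_3$ is Poisson.

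Finally, agreement for one server holds for Algorithm 1. Given at most seven candidates in $(0,h]$, its labels there are independent. Given eight, its measure of increasing quadruples of arrivals differs from that of independent thinning by $2^{-9}\sum_wq(w)P_{w1}$, because every word in the support of (9) has exactly three ones. This measure is nonzero by the linear independence shown in the proof of Theorem 1. It contributes at order $h^8$, whereas nine or more candidates contribute $O(h^9)$. Hence $m_4$ is not Poisson. □

**Remark 2.** If a Cox process has Poisson $m_2$, then its directing measure has variance zero on every interval. Theorem 4 therefore rules out Markov-modulated Poisson processes as counterexamples, although general Markovian arrival processes supply them.

## 8. Conclusions

For FIFO queues with i.i.d. service times, agreement of conditional and phantom virtual waiting times characterizes Poisson arrivals if it is required for every number of servers. Agreement for all single-server queues does not, and in discrete time no fixed bound on the number of servers characterizes Bernoulli arrivals. In particular, the Pollaczek–Khinchine formula can hold for every stable service distribution under arrivals that are almost perfectly predictable.

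For simulation, this limits what virtual statistics can validate. Exact agreement of single-server virtual waiting-time distributions, over all times and service scenarios, does not establish that a Poisson input model is correct. Our results concern distributions at one time, and the retained arrival times themselves do distinguish the processes.

One case remains open. In continuous time with a fixed number $s\ge2$ of servers, we have handled phase-type service of any prescribed order, but not all service distributions at once. Whether two servers with arbitrary service times can detect every non-Poisson arrival process is not settled here.
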